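\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,bm}

\newcommand{\s}{\bm{\varSigma}}
\newcommand{\lam}{\bm{\lambda}}
\newcommand{\Lam}{\bm{\varLambda}}
\newcommand{\Gam}{\bm{\varGamma}}
\newcommand{\el}{\bm{l}}
\newcommand{\hh}{\bm{H}}
\newcommand{\zz}{\bm{z}}
\newcommand{\vv}{\bm{v}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\W}{\bm{W}}
\newcommand{\T}{\bm{T}}
\newcommand{\M}{\bm{M}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\I}{\bm{I}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\TV}{TV}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{theo}{Theorem}

\title{The exact minimax error for the eigenvalues of a normal covariance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the ordered eigenvalues of an arbitrary $p\times p$ covariance matrix can be estimated from $n$ normal observations. As $p\to\infty$, uniformly in $n$, the minimax expectation of the largest relative error is $(1+o(1))\min\{1,\sqrt{p/n}\}$. We also find the exact asymptotic minimax error of the $j$th eigenvalue for every $j$. The main tool is an identity for the divided differences of the scores of the sample eigenvalues. With it we obtain 1) finite-sample bounds on the information about one eigenvalue, which extend Sheena's curvature formula to all orders, 2) a way to move one population eigenvalue without a visible change in the distribution of the sample eigenvalues, 3) a necessary and sufficient condition for two limiting spectra to be distinguishable, 4) the minimax errors and an estimator that attains them.
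\end{abstract}
\noindent
MSC(2020) \textit{Subject Classification}: Primary 62H12; Secondary 62C20, 62B10, 60B20\\
\textit{Key words and phrases:} information loss, minimax risk, divided difference, exact separation, Wishart distribution.

\section{Introduction}
Let $\bm{x}_1,\ldots,\bm{x}_n$ be independent observations from the $p$-variate distribution $N(\bm{0},\s)$, where $\s$ is any positive definite matrix. Write the spectral decompositions of $\s$ and $\bm{S}=\sum_i\bm{x}_i\bm{x}_i^t$ as
$$
\s=\Gam\Lam\Gam^t,\quad \Lam=\diag(\lam),\qquad \bm{S}=\hh\diag(\el)\hh^t,
$$
with $\lambda_1\ge\cdots\ge\lambda_p>0$ and $l_1\ge\cdots\ge l_p\ge0$. Our subject is the estimation of the individual eigenvalues $\lambda_j$.

Sheena \cite{Sheena} used the geometry of Amari \cite{Amari} to measure the information on $\lam$ that is left in $\el$ once $\hh$ is dropped. For fixed $p$ and distinct eigenvalues, his Proposition 4 gives the Fisher information of $\el$ in the direction $\lambda_j$ as
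\begin{equation}\label{sheena}
\frac{n}{2\lambda_j^2}\bigl\{1-\psi_j+O(n^{-2})\bigr\},\qquad
\psi_j\triangleq\frac1n\sum_{a\ne j}\frac{\lambda_a^2}{(\lambda_a-\lambda_j)^2}.
\end{equation}
The loss $\psi_j$ comes from the embedding curvature of the manifold of matrices with spectrum $\lam$. He observed that the expansion breaks down for close eigenvalues, and he asked how $\hh$ could contribute to inference on $\lam$. When $p$ is large, close eigenvalues are the usual case. We therefore ask for the best accuracy available to any estimator, with or without $\hh$, when no gap is assumed. Put
$$
R_j(n,p)\triangleq\inf_{\hat\lambda_j}\sup_{\s}E\Bigl|\frac{\hat\lambda_j}{\lambda_j}-1\Bigr|,\qquad
R(n,p)\triangleq\inf_{\hat\lam}\sup_{\s}E\max_{1\le j\le p}\Bigl|\frac{\hat\lambda_j}{\lambda_j}-1\Bigr|.
$$
We prove that, as $p\to\infty$ and uniformly in $n$ and $j$,
$$
R(n,p)\sim\min\{1,\sqrt{p/n}\},\qquad R_j(n,p)\sim\rho\Bigl(\frac jn,\frac{p-j}n\Bigr).
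$$
Here $\rho(A,B)=1$ if $A\ge1$, and otherwise $\rho(A,B)$ is the root in $(0,1)$ of
\begin{equation}\label{rho}
(2\rho)^{2/3}=A^{1/3}(1+\rho)^{2/3}+B^{1/3}(1-\rho)^{2/3}.
\end{equation}
These values are governed by \eqref{sheena}, although they lie far outside its range of validity. An eigenvalue can move unnoticed through an empty stretch of the spectrum as long as $\psi_j$ exceeds one, and \eqref{rho} describes the longest such stretch.

Earlier high-dimensional work falls into two groups. The first estimates the spectrum in an averaged sense; see El Karoui \cite{ElKaroui}, Ledoit and Wolf \cite{LW}, Kong and Valiant \cite{KV}, and, for the quantum analogue, Fanizza et al.\ \cite{FOW} and Bakshi et al.\ \cite{BST}. An averaged error does not control a given $\lambda_j$. The second group assumes some structure. Mestre \cite{Mestre} treats separated clusters of known sizes. For spiked models, Baik et al.\ \cite{BBP} found the threshold at which a sample eigenvalue leaves the bulk, and Donoho et al.\ \cite{DGJ} found optimal shrinkage rules. Bai and Yao \cite{BaiYao} showed that for a general bulk the threshold is, in our notation, $\psi_j=1$. Onatski et al.\ \cite{OMH} proved contiguity below the threshold for one spike on the identity matrix, and Dobriban \cite{Dobriban} optimized tests among linear spectral statistics for a general bulk.

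For $n\ge p$, the order $\sqrt{p/n}$ of $R(n,p)$ already follows from \cite{OMH} and standard norm bounds. The contribution of this paper is the exact value, for every eigenvalue and every growth rate of $n$. It requires a lower bound for all procedures at spectra that are not low-rank perturbations of the identity. We obtain one from an elementary finite-sample identity. Our upper bound rests on the exact separation theorem of Bai and Silverstein \cite{BS}.

Sections \ref{sec:score} and \ref{sec:info} contain the finite-sample results: the identity for the scores, and the resulting bounds on the information. Section \ref{sec:conf} determines which spectra can be told apart as $p\to\infty$. Section \ref{sec:est} gives the estimator and the minimax theorem, and Section \ref{sec:rem} has some comments. The proofs are in the Appendix.

\section{Scores of the Sample Eigenvalues}\label{sec:score}
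The distribution $P_{\lam}$ of $\el$ does not involve $\Gam$, so we may take the data matrix to be $\Lam^{1/2}\Z$. Here $\Z$ is a $p\times n$ standard normal matrix with rows $\zz_1^t,\ldots,\zz_p^t$. The nonzero $l_i$ are the nonzero eigenvalues of the $n\times n$ matrix
$$
\T\triangleq\sum_a\lambda_a\zz_a\zz_a^t .
$$
In particular each $l_i$ is nondecreasing in each $\lambda_a$. Put $\M_a\triangleq\zz_a\zz_a^t-\I_n$. For distinct indices $a_1,\ldots,a_k$ define
\begin{equation}\label{u}
u_{a_1\cdots a_k}\triangleq\frac{E[\,\tr(\M_{a_1}\cdots\M_{a_k})\mid\el\,]}{2\lambda_{a_1}\cdots\lambda_{a_k}}.
\end{equation}
The score of the full data for $\lambda_a$ is $\tr\M_a/(2\lambda_a)$, so $u_a$ is the score of $\el$. That is, $\partial E\phi(\el)/\partial\lambda_a=E[\phi(\el)u_a]$ for every measurable $\phi$ of polynomial growth. The other variables in \eqref{u} turn out to be the divided differences of these scores.

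\begin{prop}\label{p:dd}
The variable $u_{a_1\cdots a_k}$ is symmetric in its indices. For distinct indices $a,b,a_1,\ldots,a_k$ with $k\ge0$,
\begin{equation}\label{dd}
u_{a\,a_1\cdots a_k}-u_{b\,a_1\cdots a_k}=(\lambda_a-\lambda_b)\,u_{a\,b\,a_1\cdots a_k}.
\end{equation}
\end{prop}

Repeated use of \eqref{dd} gives Newton's interpolation formula. For distinct indices $j,a_1,\ldots,a_K$,
\begin{equation}\label{newton}
u_j=\sum_{k=1}^K u_{a_1\cdots a_k}\prod_{i<k}(\lambda_j-\lambda_{a_i})
+u_{j\,a_1\cdots a_K}\prod_{i\le K}(\lambda_j-\lambda_{a_i}).
\end{equation}
If $\lambda_{a_1},\ldots,\lambda_{a_m}$ are distinct, the first $m$ terms of the sum can be put in Lagrange's form
\begin{equation}\label{lagrange}
\sum_{i\le m}\beta_iu_{a_i},\qquad
\beta_i\triangleq\prod_{i'\le m,\ i'\ne i}\frac{\lambda_j-\lambda_{a_{i'}}}{\lambda_{a_i}-\lambda_{a_{i'}}}.
\end{equation}
Thus a change of $\lambda_j$ can be imitated by changes of other eigenvalues, up to the remaining terms of \eqref{newton}. We are free to average over the nodes $a_i$, and the next bound measures the gain from doing so. Write $n^{[k]}\triangleq n(n+2)\cdots(n+2k-2)$.

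\begin{prop}\label{p:norm}
Traces $\tr(\M_{a_1}\cdots\M_{a_k})$ of distinct factors are orthogonal in $L^2$ when their index sets differ. For real coefficients $c(\bm a)$ on the $k$-tuples $\bm a$ of distinct indices,
$$
E\Bigl\{\sum_{\bm a}c(\bm a)\tr(\M_{a_1}\cdots\M_{a_k})\Bigr\}^2\le 2k\,n^{[k]}\sum_{\bm a}c(\bm a)^2 .
$$
If all the tuples have the same first entry, $2k$ can be replaced by $2$.
\end{prop}

Sums over cycles appear in Kong and Valiant \cite{KV} as moment estimators and in Banerjee and Ma \cite{BM} as components of spiked likelihood ratios. The use of higher derivatives to sharpen an information inequality goes back to Bhattacharyya \cite{Bhat}.

\section{Information on a Single Eigenvalue}\label{sec:info}
In this section $n\ge p\ge2$ and the $\lambda_a$ are distinct. When the other eigenvalues are unknown, the relevant information on $\lambda_j$ is the squared length of the part of $u_j$ orthogonal to their scores. We divide it by the information available when $\Gam$ is known:
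$$
\mathcal{E}_j\triangleq\frac{2\lambda_j^2}{n}\min_{(c_a)}E\Bigl(u_j-\sum_{a\ne j}c_au_a\Bigr)^2 .
$$
Let $r_a\triangleq\lambda_a^2/(\lambda_a-\lambda_j)^2$ for $a\ne j$, so that $\sum_ar_a=n\psi_j$. Let $e_k$ be the $k$th elementary symmetric polynomial.

\begin{prop}\label{p:info}
With empty products read as one,
$$
\sum_{k=0}^{p-1}\frac{k!\,e_k(\bm r)}{(n+2)(n+4)\cdots(n+2k)}
\le\frac1{\mathcal{E}_j}\le
\sum_{k=0}^{p-1}\binom{k+2}{2}\frac{k!\,e_k(\bm r)}{(n-1)(n-2)\cdots(n-k)}.
$$
\end{prop}

The left side begins with $1+n\psi_j/(n+2)$, in agreement with \eqref{sheena}. When $\psi_j$ is made up of many small contributions, it continues like a geometric series.

\begin{coro}\label{c:info}
Suppose $n\to\infty$, $\max_ar_a/n\to0$ and $\psi_j\to\psi\in[0,\infty]$. Then
$$
(1-\psi)_+^3\le\liminf\mathcal{E}_j\le\limsup\mathcal{E}_j\le(1-\psi)_+ .
$$
\end{coro}

In this setting the information on $\lambda_j$ becomes negligible exactly when the curvature term in \eqref{sheena} reaches one.

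\section{Confounded Spectra}\label{sec:conf}
From now on $p\to\infty$, possibly along a subsequence, and $n$, $j$, $\lam$ depend on $p$. In this section we assume
\begin{equation}\label{regime}
\sigma_p\triangleq\sqrt{p/n}\to\sigma\in[0,\infty),\qquad j/p\to\alpha\in[0,1],\qquad \sigma^2\alpha<1 .
\end{equation}
To include the case $\sigma=0$, we use the coordinates
$$
t_a\triangleq\sigma_p^{-1}\log\lambda_a,\qquad s_i\triangleq\sigma_p^{-1}\log(l_i/n).
$$
Let $h_\sigma(v)\triangleq\sigma/(e^{\sigma v}-1)$ and $h_0(v)\triangleq1/v$, with $h_\sigma(+\infty)=0$ and $h_\sigma(-\infty)=-\sigma$. On each side of the origin, $h_\sigma^2$ increases strictly toward the origin. We have $\psi_j=p^{-1}\sum_{a\ne j}h_{\sigma_p}(t_j-t_a)^2$. Accordingly, for a probability measure $\mu$ on $[-\infty,\infty]$ we put
$$
\psi_\mu(x)\triangleq\int h_\sigma(x-t)^2\,d\mu(t).
$$
The next result says that where $\psi_\mu>1$, a move of order one in $t_j$ can be hidden by moves of order $1/p$ in the other coordinates. Total variation distance is denoted by $\TV$.

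\begin{prop}\label{p:move}
Let $x_0<x_1$ and $t_j=x_0$. Suppose that the other $t_a$ stay in a compact set disjoint from $[x_0,x_1]$, and that their empirical distribution converges to a measure $\mu$ without atoms. Suppose also that $\psi_\mu>1$ on $[x_0,x_1]$. Then for each $\varepsilon>0$ and all large $p$ there is a spectrum $\lam'$ with
$$
t_j'=x_1,\qquad \max_{a\ne j}|t_a'-t_a|\le C_\varepsilon/p,\qquad \TV(P_{\lam},P_{\lam'})\le\varepsilon,
$$
where $C_\varepsilon$ does not depend on $p$.
\end{prop}

We say that a sequence of spectra has \emph{type} $(\mu,x_0)$ if $t_j\to x_0\in\mathbb R$ and the empirical distribution of the $t_a$ converges weakly to $\mu$ on $[-\infty,\infty]$. Every sequence of spectra, after division by $\lambda_j$, has a subsequence with a type. A type satisfies $\mu((x_0,\infty])\le\alpha\le\mu([x_0,\infty])$. Hence, if $(\mu,x_0)$ and $(\mu,x_1)$ are both types and $x_0<x_1$, then
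\begin{equation}\label{gap}
\mu([-\infty,x_0])=1-\alpha,\qquad \mu([x_1,\infty])=\alpha .
\end{equation}
Two types $(\mu,x_0)$ and $(\mu',x_1)$ are called \emph{confounded} if $\mu=\mu'$ and $\psi_\mu(x)\ge1$ for all $x$ strictly between $x_0$ and $x_1$.

Types that are not confounded are distinguished by a simple test. For $i\le\min(n,p)$, let $q_i^-(\lam)$ and $q_i^+(\lam)$ be the quantiles of $l_i$ at the levels $1/(2p^2)$ and $1-1/(2p^2)$. Define the box
$$
\mathcal{B}(\lam)\triangleq\{\el: q_i^-(\lam)<l_i<q_i^+(\lam)\text{ for all }i\le\min(n,p)\}.
$$
Then $P_{\lam}(\mathcal{B}(\lam))\ge1-1/p$ for all $n$, $p$ and $\lam$.

\begin{prop}\label{p:dich}
\textup{(a)} If two types are confounded, there are sequences $\lam$, $\lam'$ of these types with $\TV(P_{\lam},P_{\lam'})\to0$.

\noindent\textup{(b)} If two types are not confounded, then for any sequences $\lam$, $\lam'$ of these types the boxes $\mathcal{B}(\lam)$ and $\mathcal{B}(\lam')$ are disjoint for all large $p$. In particular $\TV(P_{\lam},P_{\lam'})\to1$.
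\end{prop}

\section{Minimax Estimation of $\lam$}\label{sec:est}
We invert the test. For $j\le\min(n,p)$, let $L_j$ and $U_j$ be the infimum and the supremum of $\lambda_j$ over the set $\{\lam:\el\in\mathcal{B}(\lam)\}$. If this set is empty, let $L_j=U_j=l_j/n$. The quantiles $q_i^\pm$ are monotone and homogeneous of degree one in $\lam$, hence continuous, and so $L_j$ and $U_j$ are measurable. For every $\s$, the intervals $[L_j,U_j]$ cover the $\lambda_j$ simultaneously with probability at least $1-1/p$. Our estimator is the harmonic mean of the end points,
\begin{equation}\label{est}
\hat\lambda_j\triangleq\frac{2L_jU_j}{L_j+U_j}.
\end{equation}

\begin{theo}\label{t:main}
As $p\to\infty$, uniformly in $n\ge1$ and $1\le j\le p$,
$$
R_j(n,p)=(1+o(1))\,\rho\Bigl(\frac jn,\frac{p-j}n\Bigr),\qquad
R(n,p)=(1+o(1))\min\Bigl\{1,\sqrt{\frac pn}\Bigr\}.
$$
If $\limsup p/n<1$, the estimator \eqref{est} attains all these values at once. It also attains the value of $R_j$ whenever $p/n$ is bounded and $\limsup j/n<1$.
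\end{theo}

The table lists some cases of \eqref{rho}. In the first three rows $\limsup p/n<1$.
\begin{center}
\begin{tabular}{l|c}
Eigenvalue & Asymptotic value of $R_j$\\ \hline
largest, $j=1$ & $\sigma_p/(2+\sigma_p)$\\
smallest, $j=p$ & $\sigma_p/(2-\sigma_p)$\\
hardest, $j\sim p(1+\sigma_p)/2$ & $\sigma_p$\\
any $j$, when $p/n\to0$ & $\{j^{1/3}+(p-j)^{1/3}\}^{3/2}/(2\sqrt n)$
\end{tabular}
\end{center}
For comparison, the largest relative error of $\el/n$ at $\s=\I_p$ is asymptotically $2\sigma_p+\sigma_p^2$.

\section{Remark}\label{sec:rem}
\begin{enumerate}
\item The lower bounds in Theorem \ref{t:main} apply to estimators that use $\hh$, whereas \eqref{est} uses only $\el$. If $\Gam$ is known and $n\ge p$, the ordered diagonal entries of $\Gam^t\bm S\Gam/n$ have largest relative error $O(\sqrt{\log p/n})=o(\sigma_p)$. So the whole first-order error is caused by not knowing $\Gam$, and in the worst case $\hh$ recovers none of it.

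\item Estimators of the form $c_jl_j$, such as Stein's (see \cite{DS}), are not asymptotically minimax when $p/n\to0$. If $\lambda_1=\cdots=\lambda_j$ and the other eigenvalues tend to zero, then $l_j/(n\lambda_j)$ becomes $1-2\sigma_p\sqrt\alpha+o_P(\sigma_p)$. If $\lambda_j=\cdots=\lambda_p$ and the others tend to infinity, it becomes $1+2\sigma_p\sqrt{1-\alpha}+o_P(\sigma_p)$. The maximum risk is thus at least $(\sqrt\alpha+\sqrt{1-\alpha}-o(1))\sigma_p$. This exceeds $R_j$ by a factor between $\sqrt2$ and $2$.

\item The proof of Theorem \ref{t:main} uses compactness and gives no rate for the $o(1)$ terms. We do not claim an efficient algorithm for \eqref{est}, and a closed-form estimator with the same risk would be of interest. We expect that the upper bound in Corollary \ref{c:info} is the true limit, but have not proved it.
\end{enumerate}

\section{Appendix}
\subsection{Proof of Proposition \ref{p:dd}}
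Let $\bm\Theta$ be a real symmetric $n\times n$ matrix. Put $\chi_a=\exp(\mathrm{i}\lambda_a\zz_a^t\bm\Theta\zz_a/2)$ and $\chi=\prod_a\chi_a=\exp(\mathrm{i}\tr\bm\Theta\T/2)$. Diagonalizing $\bm\Theta$, we get $E[\chi_a\zz_a\zz_a^t]=E[\chi_a](\I-\mathrm{i}\lambda_a\bm\Theta)^{-1}$. Therefore
$$
E[\chi_a\M_a/\lambda_a]=E[\chi_a]\,\bm Q_a,\qquad \bm Q_a\triangleq\mathrm{i}\bm\Theta(\I-\mathrm{i}\lambda_a\bm\Theta)^{-1}.
$$
By independence,
$$
E\Bigl[\chi\,\frac{\tr(\M_{a_1}\cdots\M_{a_k})}{\lambda_{a_1}\cdots\lambda_{a_k}}\Bigr]=E[\chi]\tr(\bm Q_{a_1}\cdots\bm Q_{a_k}).
$$
The $\bm Q_a$ commute and satisfy $\bm Q_a-\bm Q_b=(\lambda_a-\lambda_b)\bm Q_a\bm Q_b$. So each asserted identity has the form $E[V\mid\el]=0$, where $V$ is integrable and $E[\chi V]=0$ for all $\bm\Theta$. Uniqueness of Fourier transforms gives $E[V\mid\T]=0$, and $\el$ is a function of $\T$.

\subsection{Proof of Proposition \ref{p:norm}}
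The $\M_a$ are independent and centered, which gives the orthogonality. Now fix a set of $k$ indices, and give each of its factors a row slot and a column slot. An ordering $\bm a$ defines a perfect matching $\mathfrak m(\bm a)$ of the $2k$ slots: the column slot of $a_i$ is paired with the row slot of $a_{i+1}$, cyclically. Since
\begin{equation}\label{cov}
E[(\M_a)_{fg}(\M_a)_{f'g'}]=\delta_{ff'}\delta_{gg'}+\delta_{fg'}\delta_{gf'},
\end{equation}
the inner product of the traces for the orderings $\bm a$ and $\bm b$ is
$$
\sum_F n^{\#(\mathfrak m(\bm a),\,F\mathfrak m(\bm b))}.
$$
Here $F$ runs over the subsets of the index set and acts by exchanging the two slots of each of its members. The symbol $\#$ counts the cycles in the union of two matchings.

The pair $(\bm b,F)$ is determined by the matching $F\mathfrak m(\bm b)$ together with the image of the row slot of $b_1$. Indeed, starting from that slot, one passes alternately to the other slot of the same factor and to the matched slot. So each matching arises at most $2k$ times, and at most twice if $b_1$ is prescribed. By Wick's formula, the sum of $n^{\#(\mathfrak m,\mathfrak m')}$ over all matchings $\mathfrak m'$ is $E|\zz_1|^{2k}=n^{[k]}$. Hence the Gram matrix of the traces has nonnegative entries and row sums at most $2kn^{[k]}$, or $2n^{[k]}$ in the second case. Its largest eigenvalue obeys the same bound.

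\subsection{Proof of Proposition \ref{p:info}}
Let $V$ be the sum on the left side. To each tuple $\bm a$ of $k$ distinct indices other than $j$, for $0\le k\le p-1$, assign the weight
$$
w(\bm a)=\frac{n\,r_{a_1}\cdots r_{a_k}}{V\,n^{[k+1]}}.
$$
The weights add up to one. By \eqref{newton} and \eqref{lagrange}, $u_j$ differs by a linear combination of the $u_a$, $a\neq j$, from the conditional expectation given $\el$ of
$$
\frac1{2\lambda_j}\sum_{\bm a}w(\bm a)\tr(\M_j\M_{a_1}\cdots\M_{a_k})\prod_{i\le k}\frac{\lambda_j-\lambda_{a_i}}{\lambda_{a_i}} .
$$
By Proposition \ref{p:norm}, the second moment of this variable is at most
$$
\frac1{4\lambda_j^2}\sum_{\bm a}\frac{2n^{[k+1]}w(\bm a)^2}{r_{a_1}\cdots r_{a_k}}=\frac{n}{2\lambda_j^2V}.
$$
Conditioning does not increase it, so $\mathcal{E}_j\le1/V$.

For the other inequality, write $(n)_k=n(n-1)\cdots(n-k+1)$. We use the classical unbiased estimator of the characteristic polynomial,
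$$
D(x)=\sum_{k=0}^p(-1)^kx^{p-k}\frac{e_k(\el)}{(n)_k}=\sum_Jx^{p-|J|}\,d_J\prod_{a\in J}(-\lambda_a),
\qquad d_J=\frac{\det(\zz_a^t\zz_b)_{a,b\in J}}{(n)_{|J|}},
$$
where $J$ runs over the subsets of $\{1,\ldots,p\}$. The variable $d_J$ is linear in each $\zz_a\zz_a^t$, $a\in J$, and integrating out $\zz_a$ turns it into $d_{J\setminus\{a\}}$. Let $\tilde d_J$ be obtained from $d_J$ by replacing every $\zz_a\zz_a^t$ with $\M_a$. Then $d_J=\sum_{J'\subset J}\tilde d_{J'}$, the $\tilde d_J$ are orthogonal, and
\begin{equation}\label{D}
D(x)=\sum_J\tilde d_J\prod_{a\in J}(-\lambda_a)\prod_{a\notin J}(x-\lambda_a),\qquad ED(x)=\prod_a(x-\lambda_a).
\end{equation}

For $|J|=k$ we have $(n)_k\tilde d_J=\sum_{\bm f,\bm g}\epsilon(\bm f,\bm g)\prod_{a\in J}(\M_a)_{f_ag_a}$. Here $\bm f$ and $\bm g$ run over $\{1,\ldots,n\}^J$, and $\epsilon(\bm f,\bm g)=\det(\delta_{f_ag_b})$. This determinant vanishes unless $\bm f$ has distinct entries and $\bm g$ is a rearrangement of $\bm f$. By \eqref{cov},
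$$
(n)_k^2\,E\tilde d_J^{\,2}=\sum_{F\subset J}\sum_{\bm f,\bm g}\epsilon(\bm f,\bm g)\,\epsilon(\bm f^F,\bm g^F),
$$
where the superscript exchanges $f_a$ and $g_a$ for $a\in F$. A term is nonzero exactly when $\bm f$ has distinct entries and $\bm g$ rearranges them within $F$ and within $J\setminus F$ separately. It then equals one. The sum is thus $(n)_k\sum_F|F|!\,(k-|F|)!=(n)_k(k+1)!$. With $\Pi=\prod_{a\ne j}(\lambda_j-\lambda_a)$, it follows from \eqref{D} that
$$
ED(\lambda_j)^2=\lambda_j^2\,\Pi^2\sum_{k=0}^{p-1}\frac{(k+2)!\,e_k(\bm r)}{(n)_{k+1}}.
$$
Differentiate $ED(x)$ with respect to $\lambda_a$ and then set $x=\lambda_j$. This gives $E[D(\lambda_j)u_a]=0$ for $a\ne j$ and $E[D(\lambda_j)u_j]=-\Pi$. The Cauchy--Schwarz inequality yields $E(u_j-\sum_{a\ne j}c_au_a)^2\ge\Pi^2/ED(\lambda_j)^2$, which is the assertion.

\subsection{Proof of Corollary \ref{c:info}}
We have $k!\,e_k(\bm r)\ge\prod_{i=0}^{k-1}(n\psi_j-i\max_ar_a)_+$. So for fixed $k$, the $k$th term on the left in Proposition \ref{p:info} has lower limit at least $\psi^k$. Hence $\liminf1/\mathcal{E}_j\ge\sum_k\psi^k$.

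By Maclaurin's inequality, $k!\,e_k(\bm r)\le(p-1)_k\{n\psi_j/(p-1)\}^k$. Also $(p-1)_k/(n-1)_k\le\{(p-1)/(n-1)\}^k$. The right side in Proposition \ref{p:info} is therefore at most $\sum_k\binom{k+2}2\{n\psi_j/(n-1)\}^k$, which tends to $(1-\psi)^{-3}$ if $\psi<1$.

\subsection{Proof of Proposition \ref{p:move}}
We construct a path of spectra $\lambda_a=\exp(\sigma_p\tau_a(x))$, $x_0\le x\le x_1$, with $\tau_j(x)=x$ and $\tau_a(x_0)=t_a$. Since $P_{\lam}$ is symmetric in $\lam$, the coordinates need not remain ordered along the path. Write $h=h_{\sigma_p}$ and put
$$
\pi_a(x)=\frac{h(x-t_a)^2}{\sum_{b\ne j}h(x-t_b)^2},\qquad a\ne j .
$$
There are constants $C$, $\delta_0>0$ and $q<1$ such that, for large $p$, all $x\in[x_0,x_1]$, and $\max_{a\ne j}|\tau_a-t_a|\le\delta_0$,
\begin{equation}\label{q}
\pi_a\le\frac Cp,\qquad\frac{\lambda_j}{\lambda_a}\le C,\qquad
n\sum_{a\ne j}\pi_a^2\Bigl(\frac{\lambda_j-\lambda_a}{\lambda_a}\Bigr)^2
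=p\sum_{a\ne j}\frac{\pi_a^2}{h(x-\tau_a)^2}\le q .
\end{equation}
Indeed, $h^2$ is bounded above and below and equicontinuous on the relevant compact set. When $\tau_a=t_a$, the last expression converges to $1/\psi_\mu(x)$ uniformly in $x$.

\emph{The nodes.} Fix an integer $m$, and let $K=\lceil(\log p)^2\rceil$. Draw $a_1,\ldots,a_K$ independently from $\pi(x)$. Consider the event that these indices are distinct and that $|t_{a_i}-t_{a_{i'}}|\ge\delta$ for $i<i'\le m$. Because $\pi_a\le C/p$ and $\mu$ has no atoms, we can choose $\delta=\delta(m)>0$ so that this event has probability at least $1/2$ for all $x$ and large $p$. Let $\langle\,\cdot\,\rangle_x$ denote averaging over the nodes conditionally on this event. The conditional law $w_k$ of the first $k$ nodes satisfies
\begin{equation}\label{wk}
w_k(a_1,\ldots,a_k)\le2\,\pi_{a_1}\cdots\pi_{a_k}.
\end{equation}

\emph{The path.} With $\beta_i$ as in \eqref{lagrange}, evaluated at the current spectrum, let
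$$
\frac{d\tau_a}{dx}=-\frac{\lambda_j}{\lambda_a}\Bigl\langle\sum_{i\le m}\beta_i\,1\{a_i=a\}\Bigr\rangle_x,\qquad a\ne j .
$$
Suppose $\max_{a\ne j}|\tau_a-t_a|\le\min(\delta_0,\delta/4)$. Every difference $\lambda_a-\lambda_b$ is comparable to $\sigma_p(\tau_a-\tau_b)$, so the $\beta_i$ are bounded independently of $p$. The right side is then smooth, and it is $O(1/p)$ by \eqref{q} and \eqref{wk}. Hence for large $p$ the solution exists on $[x_0,x_1]$ and satisfies $\max_{a\ne j}|\tau_a-t_a|=O(1/p)$. Let $\lam'$ be its end point, arranged in decreasing order. The rearrangement preserves this bound and leaves $t_j'=x_1$.

\emph{The score.} The score of $\el$ along the path is
$$
\sigma_p\Bigl(\lambda_ju_j+\sum_{a\ne j}\lambda_a\frac{d\tau_a}{dx}u_a\Bigr)
=\sigma_p\lambda_j\Bigl\langle u_j-\sum_{i\le m}\beta_iu_{a_i}\Bigr\rangle_x .
$$
By \eqref{newton} and \eqref{lagrange}, it equals $E[V_{m+1}+\cdots+V_K+V_*\mid\el]$, where
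\begin{align*}
V_k&=\frac{\sigma_p}2\sum_{\bm a}w_k(\bm a)\tr(\M_{a_1}\cdots\M_{a_k})\,\frac{\lambda_j}{\lambda_{a_k}}\prod_{i<k}\frac{\lambda_j-\lambda_{a_i}}{\lambda_{a_i}},\\
V_*&=\frac{\sigma_p}2\sum_{\bm a}w_K(\bm a)\tr(\M_j\M_{a_1}\cdots\M_{a_K})\prod_{i\le K}\frac{\lambda_j-\lambda_{a_i}}{\lambda_{a_i}} .
\end{align*}
These variables are orthogonal. Since $p/n$ is bounded, $n^{[k]}\le2n^k$ for $k\le K+1$ and large $p$. Proposition \ref{p:norm}, \eqref{q}, \eqref{wk} and $n\sigma_p^2=p$ give
\begin{align*}
EV_k^2&\le4kn^k\,\sigma_p^2\Bigl(\frac qn\Bigr)^{k-1}\frac{C^3}p=4C^3kq^{k-1},\\
EV_*^2&\le4n^{K+1}\sigma_p^2\Bigl(\frac qn\Bigr)^K=4pq^K .
\end{align*}
The derivative of the probability of any event along the path is at most the $L^2$ norm of the score. Therefore
$$
\TV(P_{\lam},P_{\lam'})\le(x_1-x_0)\Bigl(4C^3\sum_{k>m}kq^{k-1}+4pq^K\Bigr)^{1/2}.
$$
Here $pq^K\to0$, and $C$ and $q$ do not depend on $m$. Taking $m$ large completes the proof.

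\subsection{Proof of Proposition \ref{p:dich} (a)}
The case $x_0=x_1$ is trivial, so let $x_0<x_1$ and recall \eqref{gap}. Take a small $\eta>0$, and let $\xi$ be uniform on $[\eta,2\eta]$. Move each point $t\ge x_1$ to $\min(t,1/\eta)-\xi$, and each point $t\le x_0$ to $\max(t,-1/\eta)+\xi$. This turns $\mu$ into a measure $\mu_\eta$ without atoms, whose support is compact and disjoint from $[x_0+3\eta,x_1-3\eta]$. All the mass has moved strictly toward this interval, so $\psi_{\mu_\eta}>\psi_\mu\ge1$ on it.

Place $j-1$ points above the interval and $p-j$ points below it, within a fixed compact set disjoint from it, so that their empirical distribution converges to $\mu_\eta$. For large $p$, Proposition \ref{p:move} gives two spectra with $t_j=x_0+3\eta$, $t_j'=x_1-3\eta$ and $\TV(P_{\lam},P_{\lam'})\le\eta$. Both empirical distributions converge to $\mu_\eta$. As $\eta\to0$, $\mu_\eta\to\mu$ weakly on $[-\infty,\infty]$. It remains to let $\eta$ tend to zero slowly enough with $p$.

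\subsection{Proof of Proposition \ref{p:dich} (b)}
Put $\W=\Z\Z^t/n$. Besides Gaussian concentration and the Marchenko--Pastur law, we use three known results.
\begin{itemize}
\item[(F1)] (\cite[Theorem II.13]{DSz}) For a $k\times n$ standard normal matrix and $x>0$, the largest singular value exceeds $\sqrt n+\sqrt k+x$ with probability at most $e^{-x^2/2}$. If $k\le n$, the smallest one is below $\sqrt n-\sqrt k-x$ with probability at most $e^{-x^2/2}$.
\item[(F2)] (\cite{BaiYin}) If $p\to\infty$ and $p/n\to0$, the spectral distribution of $(\W-\I)/\sigma_p$ converges in probability to the semicircle law on $[-2,2]$.
\item[(F3)] Let $p/n\to c\in(0,\infty)$. Suppose that the $\lambda_a$ stay in a compact subset of $(0,\infty)$, avoid a fixed neighborhood of a point $\xi>0$, and have limiting distribution $\tilde\mu$. Suppose $c\int\lambda^2(\xi-\lambda)^{-2}d\tilde\mu(\lambda)<1$. Then, with probability tending to one, the number of $l_i/n$ above $\xi\{1+c\int\lambda(\xi-\lambda)^{-1}d\tilde\mu(\lambda)\}$ equals the number of $\lambda_a$ above $\xi$.
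\end{itemize}
(F3) is the theorem of \cite{BS} combined with the description of the support in \cite{SC}; see Lemma 3.1 and Proposition 3.2 of \cite{BaiYao}. The case excluded there, an interval to the left of the support when $c>1$, corresponds to $\xi<0$.

Write $G_\mu(w)=\int h_\sigma(w-t)\,d\mu(t)$. When $\sigma=0$, an expression $\sigma^{-1}\log(1+\sigma G)$ is read as $G$. The constant $C$ may change from line to line.

\medskip\noindent\emph{Step 1: the sides of the box.}
Fix $\delta>0$. We show that, uniformly in $\lam$ and in $i\le\min\{p,(1-\delta)n\}$, the $i$th side of $\mathcal{B}(\lam)$, measured in the coordinate $s_i$, has length $o(1)$ and lies within $O(1)$ of $t_i$.

Let $\gamma_i$ be the smallest singular value of the first $i$ rows of $\Z$. By (F1), the event
$$
\Omega_i=\{\|\Z\|\le\sqrt n+2\sqrt p,\ \ \gamma_i\ge\sqrt n-\sqrt i-p^{1/4}\}
$$
has probability at least $1-2e^{-\sqrt p/2}$. From the form of $\T$ we have $\lambda_i\gamma_i^2\le l_i\le\lambda_i\|\Z\|^2$. Hence $|s_i-t_i|\le C$ on $\Omega_i$.

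Split $\vv\in\mathbb R^p$ into its first $i$ coordinates $\vv_1$ and the rest $\vv_2$. Then $\gamma_i|\vv_1|\le|\Z^t\vv|+\|\Z\||\vv_2|$ and $|\vv_2|^2\le\lambda_i\vv^t\Lam^{-1}\vv$. So on $\Omega_i$,
\begin{equation}\label{coercive}
\I\preceq C(\W+\lambda_i\Lam^{-1}).
\end{equation}
Now $l_i$ is the maximum, over $i$-dimensional subspaces, of the minimum of $|\Z^t\vv|^2/\vv^t\Lam^{-1}\vv$. On a maximizing subspace, \eqref{coercive} and $l_i\ge n\lambda_i/C$ give $|\vv|\le C|\Z^t\vv|/\sqrt n$. Using this subspace for another matrix $\Z'$, we find
$$
l_i(\Z')^{1/2}\ge l_i(\Z)^{1/2}\bigl(1-C\|\Z-\Z'\|/\sqrt n\bigr).
$$
Thus $(l_i/\lambda_i)^{1/2}$ is $C$-Lipschitz on $\Omega_i$, where it is of order $\sqrt n$. Apply Gaussian concentration to a Lipschitz extension of it. Outside an event of probability $p^{-3}$, $\log l_i$ lies within $C\sqrt{\log p/n}$ of a constant. So $s_i$ lies within $C\sqrt{\log p/p}$ of a constant, and the claim follows.

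\medskip\noindent\emph{Step 2: the limiting measures agree.}
Let $\lam$ and $\lam'$ have the types $(\mu,x_0)$ and $(\mu',x_1)$, and suppose that their boxes intersect along a subsequence. We must show that the types are confounded. Step 1 covers all but at most $\delta p/(1-\delta)+1$ of the indices $i\le\min(n,p)$, and $s_i=-\infty$ for $i>n$. So along a further subsequence, the empirical distribution of $s_1,\ldots,s_p$ converges in probability to one and the same measure $\nu$ on $[-\infty,\infty]$ under $\lam$ and under $\lam'$. Step 1 for $i\le j$ also gives
\begin{equation}\label{inf}
\mu(\{+\infty\})=\nu(\{+\infty\})=\mu'(\{+\infty\})\le\alpha .
\end{equation}

We derive the Marchenko--Pastur equation in our coordinates, following the leave-one-out method of \cite{SB}. Fix $w$ with $\im w>0$ and $\sigma\im w<\pi/2$. Put $y=e^{\sigma_pw}$, $\varphi=\sigma_p\im w$, and
$$
m=\frac1n\tr\Bigl(\frac{\T}n-y\Bigr)^{-1},\qquad
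m_a=\frac1n\zz_a^t\Bigl(\frac{\T-\lambda_a\zz_a\zz_a^t}n-y\Bigr)^{-1}\zz_a .
$$
Let $g_p=p^{-1}\sum_ih_{\sigma_p}(w-s_i)$, so that $g_p\to G_\nu(w)$ in probability. The Sherman--Morrison formula gives
\begin{equation}\label{SM}
-\sigma_pg_p=1+ym=\frac1n\sum_a\frac{\lambda_am_a}{1+\lambda_am_a}.
\end{equation}
The resolvent in $m_a$ has squared Frobenius norm at most $n/|y|^2+p/(\im y)^2=O(n)$. Its trace differs from $nm$ by at most $1/\im y$. Hence $E|m_a-m|=O(n^{-1/2})$.

Next, $|m|$ is bounded away from zero with probability tending to one. For $\sigma=0$ this follows from the first equality in \eqref{SM}. For $\sigma>0$ it follows by looking at $\im m$, since on $\Omega_j$ at least $n-j$ eigenvalues of $\T/n$ are bounded.

The arguments of $m$ and $m_a$ lie in $[0,\pi-\varphi]$, and $|1+\xi|\ge\max(1,|\xi|)\sin\varphi$ for all $\xi$ in this sector. Therefore
$$
\Bigl|\frac{\lambda_am_a}{1+\lambda_am_a}-\frac{\lambda_am}{1+\lambda_am}\Bigr|\le\frac{|m_a-m|}{|m|\sin^2\varphi}.
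$$
Put $\omega_p=w-\sigma_p^{-1}\log(1+\sigma_pg_p)$, with the principal logarithm. Then $e^{\sigma_p\omega_p}=-1/m$ and $\im w\le\im\omega_p\le\pi/\sigma_p$. Equation \eqref{SM} becomes
$$
g_p=\frac1p\sum_ah_{\sigma_p}(\omega_p-t_a)+O_P(p^{-1/2}).
$$
The kernels $h_{\sigma_p}(w-t)$ converge to $h_\sigma(w-t)$ uniformly in $t\in[-\infty,\infty]$, and locally uniformly in the strip $0<\im w<2\pi/\sigma$. In the limit,
$$
G_\nu(w)=G_\mu(\omega(w)),\qquad\omega(w)=w-\sigma^{-1}\log(1+\sigma G_\nu(w)).
$$
The same equation holds for $\mu'$.

The function $\omega$ is holomorphic. It is not constant, because $1+\sigma G_\nu(w)\to1-\sigma^2\nu(\{+\infty\})>0$ as $\re w\to+\infty$. So $G_\mu=G_{\mu'}$ on an open set, and hence on the whole strip. Near the real axis, $h_\sigma(v)-1/v$ is bounded and holomorphic, and it is real for real $v$. Stieltjes inversion therefore shows that $\mu$ and $\mu'$ agree on $\mathbb R$. With \eqref{inf}, this gives $\mu=\mu'$.

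\medskip\noindent\emph{Step 3: counting across a gap.}
For real $x$ outside the support of $\mu$ with $\psi_\mu(x)<1$, put
$$
\zeta(x)=x+\sigma^{-1}\log(1+\sigma G_\mu(x)).
$$
Since $h_\sigma^2+\sigma h_\sigma=-h_\sigma'\ge0$, we have $1+\sigma G_\mu\ge1-\psi_\mu>0$ and $\zeta'=(1-\psi_\mu)/(1+\sigma G_\mu)>0$. Let $N(z)$ be the number of $s_i$ above $z$. It is the number of positive eigenvalues of $\W-e^{\sigma_pz}\Lam^{-1}$.

Consider any sequence of spectra that has a type with measure $\mu$ and has no $t_a$ in a fixed neighborhood of $x$. We claim that, with probability tending to one,
\begin{equation}\label{count}
N(\zeta(x))=\#\{a:t_a>x\}.
\end{equation}
Put $z=\zeta(x)$. Take $x_-<x<x_+$ in that neighborhood with $\psi_\mu<1$ on $[x_-,x_+]$. Take $0<\varepsilon<1$ with $\zeta(x_-)<z-2\varepsilon$ and $\zeta(x_+)>z+2\varepsilon$. We shall find an auxiliary model, with counting function $\tilde N$, such that
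\begin{equation}\label{sandwich}
\tilde N(z+\varepsilon)\le N(z)\le\tilde N(z-\varepsilon)
\end{equation}
and both outer terms equal $\#\{a:t_a>x\}$, with probability tending to one.

Suppose first that $\sigma>0$. Clip the $t_a$ to $[-M,M]$, and mark the resulting matrices with a tilde. With $y=e^{\sigma_pz}$ and $\eta=Ce^{-\sigma_pM}$, we have on $\Omega_j$
\begin{gather*}
\T/n\succeq\tilde\T/n-\eta\I,\\
\W-y\Lam^{-1}\preceq\W-y\tilde\Lam^{-1}+ye^{-\sigma_pM}\I\preceq(1+\eta)\W-(y-\eta)\tilde\Lam^{-1}.
\end{gather*}
The last inequality is \eqref{coercive} for $\tilde\Lam$ with $i=j$. For large $M$ these inequalities imply \eqref{sandwich}. As $M\to\infty$, the values of $\psi$ and $\zeta$ at $x_\pm$ for the clipped measure tend to those for $\mu$. So for large $M$, (F3) at $\xi=e^{\sigma x_\pm}$ evaluates both outer terms. This proves \eqref{count} for $\sigma>0$.

Now let $\sigma=0$. The auxiliary model keeps the coordinates $t_a$ and has sample size $\lfloor p/\tilde\sigma^2\rfloor$, with a small fixed $\tilde\sigma>0$. Put $\Y=(\W-\I)/\sigma_p$, and define $\tilde\Y$ likewise. By (F1) and (F2), the ordered eigenvalues of $\Y$ approach the quantiles of the semicircle law uniformly. By (F1) and the Marchenko--Pastur law, the same holds for $\tilde\Y$, up to an error that vanishes with $\tilde\sigma$. Both matrices are orthogonally invariant, so we may couple them with the same eigenvectors. For small $\tilde\sigma$ we then have $\|\Y-\tilde\Y\|\le\varepsilon/2$ and $\|\Y\|,\|\tilde\Y\|\le3$, with probability tending to one.

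For $|z'-z|\le1$, $N(z')$ is the number of positive eigenvalues of
$$
\Y+\diag\bigl(\sigma_p^{-1}\{1-e^{-\sigma_p(t_a-z')}\}\bigr).
$$
Let $J=\{a:|t_a-z|\le M\}$, with $M$ large and $\sigma_p\le M^{-3}$. For $a\in J$, the added diagonal entry is $t_a-z'+O(1/M)$. For $a\notin J$, it has the sign of $t_a-z$ and modulus at least $M/2$. Taking the Schur complement of the block outside $J$, we see that $N(z')$ is $\#\{a:t_a>z+M\}$ plus the number of positive eigenvalues of
$$
\Y_{JJ}+\diag(t_a-z')_{a\in J}+\bm E,\qquad\|\bm E\|\le C/M,
$$
with an absolute constant $C$. The same holds for $\tilde N(z')$ if $\tilde\sigma<M^{-3}$. Choosing $M$ large and then $\tilde\sigma$ small gives \eqref{sandwich}. Since $|h_{\tilde\sigma}-h_0|\le\tilde\sigma$ on the real line, the auxiliary values of $\psi$ and $\zeta$ at $x_\pm$ tend to the original ones as $\tilde\sigma\to0$. The case already proved evaluates the outer terms, and \eqref{count} follows.

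\medskip\noindent\emph{Step 4: conclusion.}
We know that $\mu=\mu'$. Suppose that the types are not confounded, and say $x_0<x_1$. By \eqref{gap}, $\mu$ has no mass in $(x_0,x_1)$. So $\psi_\mu$ is continuous there, and it is less than one on some interval $[x',x'']\subset(x_0,x_1)$ with $x'<x''$.

In $\lam$, raise all $t_a$ in a small neighborhood of $x'$ to its upper end. Only $o(p)$ coordinates move, the type is unchanged, and fewer than $j$ coordinates exceed $x'$. By \eqref{count} and the monotonicity of $l_j$, we get $P_{\lam}(s_j\le\zeta(x'))\to1$. Lowering the coordinates of $\lam'$ near $x''$ gives in the same way $P_{\lam'}(s_j>\zeta(x''))\to1$. But $\zeta(x')<\zeta(x'')$, while the $j$th sides of the two boxes intersect and have length $o(1)$. This is a contradiction.

\subsection{Proof of Theorem \ref{t:main}}
After division by $\rho^{2/3}$, the right side of \eqref{rho} is strictly decreasing in $\rho$. So for $A<1$ and $A+B>0$ the root is unique and continuous in $(A,B)$. It tends to one when $A\to1$ or $B\to\infty$. H\"older's inequality gives
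\begin{equation}\label{holder}
\rho(A,B)\le\sqrt{A+B}.
\end{equation}
Equality holds when $A+B=\sigma^2<1$ and $A=\sigma^2(1+\sigma)/2$.

It suffices to prove the theorem along subsequences on which $\sigma_p\to\sigma\in[0,\infty]$ and $j/p\to\alpha$. We first assume \eqref{regime}.

\medskip\noindent\emph{The longest confounded interval.}
If $(\mu,0)$ and $(\mu,d)$ are types with $d>0$, then \eqref{gap} gives
$$
\psi_\mu(x)\le\alpha h_\sigma(x-d)^2+(1-\alpha)h_\sigma(x)^2,\qquad0<x<d .
$$
Equality holds for $\mu=\alpha\delta_d+(1-\alpha)\delta_0$. For $P,Q\ge0$, the infimum of $P(D-\xi)^{-2}+Q\xi^{-2}$ over $0<\xi<D$ is $(P^{1/3}+Q^{1/3})^3/D^2$. With $\kappa=e^{\sigma d}$, the infimum of the right side above is therefore
$$
\frac{\sigma^2\{(\alpha\kappa^2)^{1/3}+(1-\alpha)^{1/3}\}^3}{(\kappa-1)^2}\quad(\sigma>0),\qquad
\frac{\{\alpha^{1/3}+(1-\alpha)^{1/3}\}^3}{d^2}\quad(\sigma=0).
$$
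It is at least one exactly when $d\le d_*$. For $\sigma=0$, $d_*=\{\alpha^{1/3}+(1-\alpha)^{1/3}\}^{3/2}$. For $\sigma>0$, the substitution $\kappa=(1+\rho)/(1-\rho)$ shows that $\tanh(\sigma d_*/2)=\rho(\sigma^2\alpha,\sigma^2(1-\alpha))$. Thus $d_*$ is the largest distance between the positions of two confounded types, and it is attained. In both cases \eqref{rho} gives
\begin{equation}\label{tanh}
\tanh\bigl(\sigma_p\{d_*+o(1)\}/2\bigr)=(1+o(1))\,\rho\bigl(j/n,(p-j)/n\bigr),
\end{equation}
and this quantity is of order $\sigma_p$.

\medskip\noindent\emph{Lower bound for $R_j$.}
Proposition \ref{p:dich} (a) provides $\lam$ and $\lam'$ with $\log(\lambda_j'/\lambda_j)=\sigma_p\{d_*+o(1)\}$ and $\TV(P_{\lam},P_{\lam'})\to0$. Give $\Gam$ the uniform distribution on the orthogonal group. The law of the data matrix is then invariant under left and right rotations, so its conditional law given $\el$ does not depend on the spectrum. Hence the two laws of the whole data are also at distance $\TV(P_{\lam},P_{\lam'})$.

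Let $E$ and $E'$ be the corresponding expectations. The maximum risk of any estimator $\tilde\lambda_j$ is at least the average of its two risks with weights proportional to $\lambda_j$ and $\lambda_j'$. This average is
$$
\frac{E|\tilde\lambda_j-\lambda_j|+E'|\tilde\lambda_j-\lambda_j'|}{\lambda_j+\lambda_j'}
\ge\frac{\lambda_j'-\lambda_j}{\lambda_j'+\lambda_j}\,\{1-\TV(P_{\lam},P_{\lam'})\}.
$$
By \eqref{tanh}, this is the required bound.

\medskip\noindent\emph{Upper bound for $R_j$.}
Take any sequences $\lam$, $\lam'$ whose boxes intersect. By homogeneity we may assume $\lambda_j=1$. By Step 1, $t_j'$ is bounded. So every subsequence has a further subsequence on which both sequences have types, and these types are confounded by Proposition \ref{p:dich} (b). Hence $\limsup t_j'\le d_*$. It follows that, uniformly in the data,
$$
\log(U_j/L_j)\le\sigma_p\{d_*+o(1)\}.
$$
On the event $\el\in\mathcal{B}(\lam)$ we have $L_j\le\lambda_j\le U_j$, and so
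\begin{equation}\label{good}
\Bigl|\frac{\hat\lambda_j}{\lambda_j}-1\Bigr|\le\frac{U_j-L_j}{U_j+L_j}\le(1+o(1))\,\rho\Bigl(\frac jn,\frac{p-j}n\Bigr).
\end{equation}

For all data, Step 1 gives $|\log(n\hat\lambda_j/l_j)|\le C\sigma_p$. Also, $l_j/(n\lambda_j)$ lies between the extreme eigenvalues of $\W$. Hence
\begin{equation}\label{bad}
|\hat\lambda_j/\lambda_j-1|\le C(\sigma_p+\|\W-\I\|).
\end{equation}
By (F1), the right side has second moment $O(\sigma_p^2)$. The event $\el\notin\mathcal{B}(\lam)$ therefore contributes only $O(\sigma_p/\sqrt p)$ to the risk. This proves the assertions on $R_j$ under \eqref{regime}.

\medskip\noindent\emph{The remaining cases for $R_j$.}
Suppose $\sigma=\infty$ or $\sigma^2\alpha\ge1$. Then $\rho(j/n,(p-j)/n)\to1$, and the zero estimator shows that $R_j\le1$. Take $0<\tilde\sigma<\alpha^{-1/2}$. For large $p$ the sample size $\lfloor p/\tilde\sigma^2\rfloor$ is at least $n$, and $R_j$ does not increase with the sample size. Hence
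$$
\liminf R_j\ge\rho(\tilde\sigma^2\alpha,\tilde\sigma^2(1-\alpha)).
$$
The right side tends to one as $\tilde\sigma\uparrow\alpha^{-1/2}\in[1,\infty]$.

\medskip\noindent\emph{The largest error.}
If $\sigma\ge1$, then $R_p\le R\le1$ and $R_p\to1$. Let $\sigma<1$. Choosing $j$ with $j/p\to(1+\sigma)/2$ gives $R\ge R_j=(1+o(1))\sigma_p$. On the other hand, every sequence of indices $j$ now has a subsequence satisfying \eqref{regime}. So \eqref{good} and \eqref{bad} hold uniformly in $j$. Together with \eqref{holder}, they give
$$
\sup_{\s}E\max_j|\hat\lambda_j/\lambda_j-1|\le(1+o(1))\,\sigma_p .
$$

\end{document}
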